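# The Price of Paths in Adaptive Submodular Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive submodularity guarantees a logarithmic approximation for adaptive covering over sets. This paper determines what it guarantees over *paths*, in every metric space. We introduce a geometric quantity, the *decoy number* $\kappa$ of a metric on $n$ points. Our algorithm, *Sample-and-Climb*, covers any adaptive submodular function with goal value $Q$ at $O(\kappa\log^9 n\log Q)$ times the optimal expected travel cost. The prior is arbitrary, and the algorithm uses only current expected marginal gains. Conversely, in every metric, an algorithm that makes polynomially many queries has ratio $\Omega(\kappa/\log n)$, even with exact posterior inference. The best ratio is therefore polylogarithmic along a corridor with arbitrary sensing costs, about $n^{1/4}$ in the plane, and about $n^{1/3}$ in three dimensions. These exponents remain optimal for explicitly described instances unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

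## 1 Introduction

A robot that gathers information pays mostly for moving. Consider an aerial vehicle surveying a flooded region. It can estimate the worth of one more measurement at each site. But a hundred promising sites in a distant valley may provide a hundred new facts, or the same fact a hundred times, and the vehicle may learn which only on arrival. When should it make the trip?

Without travel costs, adaptive submodularity [6] gives a simple rule: if expected marginal gains never increase, choose greedily. Lim, Hsu and Lee [10] pointed out that this theory does not cover agents whose choices form a path. They obtained guarantees on paths from two other conditions, the marginal likelihood rate bound (MLRB) and the marginal likelihood bound (MLB), and showed that MLRB and adaptive submodularity are incomparable. This leaves open what adaptive submodularity itself is worth on paths.

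We show that the answer is determined by the geometry of the workspace. There is one obstruction: $k$ well-separated clusters of $k$ locations each, where any one cluster is cheap to tour. The decoy number $\kappa$ measures the worst such configuration. Up to logarithmic factors, it equals the best approximation ratio *for each individual metric*. The set domain has $\kappa\le4$, which explains why no obstruction appears there.

A single algorithm attains this ratio in all metrics without knowing $\kappa$. It samples locations sparsely and widens its search around a sample for as long as the gains pay for the search. It needs no list of scenarios, no lower bound on their probabilities, and no pointwise submodularity.

## 2 Related Work

Golovin and Krause [6] introduced adaptive submodularity. Al-Thani, Cui and Nagarajan [2] proved that the greedy policy is a $4(1+\ln Q)$-approximation for covering over sets.

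On paths, the known guarantees restrict the prior or its relation to the objective. Building on adaptive TSP [7], the RAC algorithm [10] handles pointwise submodular functions under MLRB or MLB. Navidi, Kambadur and Nagarajan [13] obtain the ratio $O(\log^{2+\epsilon}n\,(\log Q+\log m))$ for pointwise submodular functions and an explicit list of $m$ scenarios. Tan, Ghuge and Nagarajan [15] match this with few rounds of adaptivity. For an implicit prior, $\log m$ can be linear in $n$, and the list cannot be written down. Independent additive rewards are treated in work on stochastic $k$-TSP [3, 9]. We know of no earlier characterization for individual metrics.

We use several existing ideas. The metric decomposition is due to Mendel and Naor [11], in the deterministic form of [1]. The doubling argument follows [8, 13, 2]. Our pruning rule resembles that of prize-collecting algorithms [5], and our random budgets resemble the coin flips in online facility location [12]. Hiding a treasure behind worthless "map" observations is an idea from the hardness proof in [6], where the objective is not adaptive submodular. Our maps use secret sharing [14] and Song's hardness theorem for decoding (see [4]).

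## 3 Preliminaries

Let $(X,d)$ be a metric space of $n\ge2$ locations with start $r\in X$. A *scenario* $\phi:X\to O$ assigns an observation to each location. The true scenario $\Phi$ is drawn from a prior $p$, and visiting $x$ reveals $\Phi(x)$. A *history* $\psi$ is a set of location–observation pairs, and $p(\psi)$ is the probability that $\Phi$ agrees with it.

The objective $f$ assigns an integer in $[0,Q]$ to each history of positive probability. It is monotone under inclusion and equals $Q$ on complete histories. A history *covers* $f$ if $f(\psi)=Q$. Define
$$\Delta(x\mid\psi)=\mathrm E\big[f(\psi\cup\{(x,\Phi(x))\})-f(\psi)\ \big|\ \psi\big].$$
We assume that $f$ is *adaptive submodular*:
$$\Delta(x\mid\psi')\le\Delta(x\mid\psi)\qquad\text{whenever }\psi\subseteq\psi'.\tag{1}$$
This is the model of [2]. In the terminology of [10], $f$ has minimal dependency. We call $f$ *pointwise submodular* if, in each fixed scenario, it is a submodular function of the visited set.

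**Problem 1.** *Find a policy $\pi$ that starts at $r$, always covers $f$, and minimizes the expected distance traveled, $C(\pi)$.*

An algorithm computes its next location online, and its expected cost includes its own coins. We write $\pi^*$ for an optimal policy, which we may take to be deterministic. In asymptotic bounds, $\log Q$ stands for $1+\ln Q$.

## 4 Classes of Metrics

For $k\ge2$, a *$(k,\ell,L)$ decoy system* consists of a point $r_0$ and disjoint clusters $C_1,\dots,C_k\subseteq X$ such that:

* each cluster has $k$ points;
* points in different clusters are at distance at least $\ell$;
* each set $C_i\cup\{r_0\}$ has a closed tour of length at most $L$.

The *decoy number* $\kappa=\kappa(d)$ is the least number $\kappa\ge1$ such that every decoy system satisfies
$$k\ell\le\kappa L.\tag{2}$$
It compares the cost of checking all clusters with the cost of exhausting one.

**Proposition 1.** *Every metric has $\kappa\le\sqrt n$. If $X$ lies in a $\nu$-dimensional normed space, then $\kappa\le2n^{(\nu-1)/(2\nu)}$. For fixed $\nu$, both bounds are tight up to constants. The square planar grid has $\kappa=\Theta(n^{1/4})$.*

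Sensing costs $c(x)\ge0$ are modeled by the distance $d_c(x,y)=d(x,y)+\frac12(c(x)+c(y))$ for $x\ne y$. Here $d$ may vanish on distinct points.

**Proposition 2.** *For all sensing costs, $\kappa(d_c)\le2\kappa(d)+2$.*

**Example.** Optimization over sets is the case $d\equiv0$, up to a factor of two in cost, so it has $\kappa\le4$. Locations along a line with arbitrary sensing costs have $\kappa\le6$.

## 5 Algorithm

Sample-and-Climb (SAC) performs a sequence of *sweeps*. Each sweep has a budget $B$ and competes with the first $B$ units of travel of $\pi^*$.

**Cells.** We use the following result [1, Theorem 4]. For every $m$-point metric and integer $a\ge1$, one can find in polynomial time a subset of at least $m^{1-1/a}$ points and an ultrametric $\mu$ on it with $d\le\mu\le(8a-2)d$.

Apply it repeatedly with $a=\lceil\log_2n\rceil$, removing at least half of the remaining points each time. This partitions $X$ into $s\le1+\log_2n$ *pieces*. Each piece has an ultrametric with $d\le\mu\le Dd$, where $D=8\lceil\log_2n\rceil$.

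In a sweep, restrict each piece to the locations within distance $B$ of $r$. Put
$$h=\lceil\log_2(2Dn)\rceil,\qquad \rho_j=2^jB/n\quad(0\le j\le h).$$
The level-$0$ *cells* of a piece are its singletons. For $j\ge1$, its level-$j$ cells are the classes of the relation $\mu\le\rho_j$. Thus a level-$j$ cell has diameter at most $\rho_j$. For $j\geq 1$, distinct level-$j$ cells of a piece are more than $\rho_j/D$ apart.

Since $2DB\le\rho_h<4DB$, the cells of a nonempty piece form a tree with one top cell. Cells at different levels count as different, even when they are equal as sets. Write $u\prec v$ if $u$ is strictly below $v$, and $\rho_u=\rho_j$ if $u$ has level $j$. Order each piece so that all its cells are intervals.

**Weights.** Set
$$N=(n+1)nh,\qquad \Gamma=s(h+1)(2\ln N+4)(h+9)D=O(\log^5n).$$
A sweep that begins at history $\psi_0$ fixes $\lambda=(Q-f(\psi_0))/(8\Gamma B)$. The *weight* of $x$ is $w(x)=\Delta(x\mid\psi)/\lambda$, where $\psi$ is the current history. Weights of sets are sums. The *income* of a visit is the weight of the location just before the visit.

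**Algorithm 1** SAC

```
procedure SAC
    visit r;  B ← smallest positive distance
    while B < n·diam(X)
        repeat 8⌈1 + ln Q⌉ times: if f(ψ) < Q then SWEEP(B)
        B ← 2B
    if f(ψ) < Q then visit all locations

procedure SWEEP(B)
    build the cells, all unmarked, and fix λ
    for each top cell v: OPEN(v)

procedure OPEN(v)
    mark v;  U ← v
    loop
 1      delete from U all locations in marked cells u ≺ v
 2      while some cell u ≼ v meets U and w(U ∩ u) < ρ_u:
            discard U ∩ u from U
 3      if U is empty then return
 4      G ← shortest prefix of U with w(G) ≥ ρ_v;  U ← U \ G
 5      visit a heaviest location of G, and update all weights
 6      pick at most one x ∈ G, each with probability w(x)/ρ_v
        if some x is picked then CLIMB(x, v)

procedure CLIMB(x, v)
    let u_0 ≺ u_1 ≺ ... ≺ u_j = v be the cells containing x
    OPEN(u_0)
    for i = 1, ..., j − 1
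        if the income of this climb so far is < ρ_i then return
        OPEN(u_i)
```

A climb *succeeds* if it opens the child $u_{j-1}$ of $v$. Otherwise it *stalls* at the last cell $u$ of the chain that it opened, and its income is less than $2\rho_u$.

We call the sets $G$ *groups*. The prefix in line 4 exists by line 2. A group without its last location weighs less than $\rho_v$, and hence so does the group without its heaviest location. By (1), the probabilities in line 6 therefore sum to less than one.

By line 1, each cell is opened at most once per sweep. By line 2, each visit has income at least $\rho_0>0$, so it goes to a new location. Hence SAC runs in polynomial time.

## 6 Analysis

We state the guarantees here and prove them in the supplementary material.

**Theorem 1.** *For every metric, start, prior and adaptive submodular $f$, SAC covers $f$ with*
$$C(\mathrm{SAC})=O(\kappa\log^9n\,\log Q)\,C(\pi^*).$$
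*It runs in polynomial time and evaluates $f$ and $\Delta$ only at its current history.*

After a sweep, most locations may be unvisited and still look valuable. The proof must show that the sampled climbs are enough evidence against them. To do so, it lets the optimal policy *replay* climbs that SAC could have made but did not.

The bound is tight in every metric, even for algorithms with much more information. An *inference query* names any history $\psi$, observed or hypothetical, and returns $p(\psi)$ exactly. If $p(\psi)>0$, it also returns $f(\psi)$, all values $\Delta(x\mid\psi)$, and a fresh scenario drawn from the posterior.

**Theorem 2.** *Fix any metric $(X,d)$ and any randomized algorithm that accesses $f$ and $p$ through at most $A\ge1$ inference queries. There is an instance of Problem 1 on $(X,d)$ on which its ratio is $\Omega(\kappa/\log(nA))$. In this instance $f$ is also pointwise submodular, $Q\le\sqrt n$, and observations have $O(\log(nA))$ bits.*

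The alphabet in Theorem 2 grows with $A$. The next result has a small alphabet and no oracle.

**Theorem 3.** *Suppose that, for every power of two $k\geq 2$, a metric with a $(k,\ell_k,L_k)$ decoy system can be constructed in time polynomial in $k$. Fix $0<\epsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has ratio at most $k^{1-\epsilon}\ell_k/L_k$ on these metrics for all large $k$. This holds for explicitly described, pointwise submodular instances with $Q=k$ and $|O|\le2k+1$, in which inference queries take polynomial time.*

## 7 Application: Physical Workspaces

Combining Theorems 1 and 3 with Propositions 1 and 2 gives the following bounds. The lower bounds use the decoy systems built in the proof of Proposition 1.

**Corollary 1.** *Let $Q$ be polynomial in $n$, and let $\tilde O$ hide powers of $\log n$. The upper bounds below allow arbitrary sensing costs. The lower bounds need no sensing costs and hold for every $\epsilon>0$.*

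| Workspace | Ratio of SAC | Impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |
|---|---|---|
| Line | $\tilde O(1)$ | — |
| Plane, or square grid | $\tilde O(n^{1/4})$ | $n^{1/4-\epsilon}$ |
| $\mathbb R^3$ | $\tilde O(n^{1/3})$ | $n^{1/3-\epsilon}$ |
| $\mathbb R^\nu$, fixed $\nu\ge2$ | $\tilde O(n^{(\nu-1)/(2\nu)})$ | $n^{(\nu-1)/(2\nu)-\epsilon}$ |
| Arbitrary metric | $\tilde O(n^{1/2})$ | $n^{1/2-\epsilon}$ |

In particular, adaptive submodularity cannot replace MLRB in the polylogarithmic guarantee of [10]. This is so even for pointwise submodular objectives on a planar grid.

## 8 Conclusion

Up to logarithmic factors, the decoy number is the price of moving from sets to paths in adaptive submodular cover. For polynomial $Q$ and unrestricted starting points, a family of metrics admits polylogarithmic approximation with polynomially many queries exactly when its decoy number is polylogarithmic. We have not optimized the power of $\log n$ or evaluated SAC experimentally.

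# Supplementary Material

## 0.1 Proofs for classes of metrics

*Proof of Proposition 1.* In a decoy system, $k^2\le n$ and every cluster lies within distance $L/2$ of $r_0$. Hence $\ell\le L$ and $k\ell\le\sqrt n\,L$.

In dimension $\nu$, take one point from each cluster. The open balls of radius $\ell/2$ around these points are disjoint and lie in a ball of radius $L$. So $k(\ell/2)^\nu\le L^\nu$, which gives $k\ell\le2k^{1-1/\nu}L$.

Three constructions show tightness. In each, $r_0$ is any location.

* Take $k$ clusters of $k$ points, with distance $1/k$ within clusters and $1$ between them. Then $n=k^2$, $\ell=1$ and $L=3$.
* Take $k$ points of the integer grid of side $\lceil k^{1/\nu}\rceil$ in Euclidean space. Replace each by $k$ points on a segment of length $1/4$. Then $n=k^2$, $\ell=1/2$ and $L=O(k^{1/\nu})$.
* In a square grid of side $O(k)$, place $k$ square blocks of side $\lceil\sqrt k\rceil$ with gaps of the same width. Keep $k$ points of each as a cluster. Then $n=\Theta(k^2)$, $\ell=\sqrt k$ and $L=O(k)$. ∎

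*Proof of Proposition 2.* Take a $(k,\ell,L)$ system for $d_c$. If $k=2$, then $k\ell\le2L$. Suppose $k\geq3$. The sensing costs in each cluster sum to at most $L$, so at least $\lceil k/2\rceil$ of its points have $c\le2L/k$. Keep that many such points in each of $\lceil k/2\rceil$ clusters. Under $d$, they form a system with separation at least $\ell-2L/k$ and tours of length at most $L$. Thus $(k/2)(\ell-2L/k)\le\kappa(d)L$. ∎

## 0.2 The cost of a sweep

Fix a sweep with budget $B$ that starts at $\psi_0$, and put $R=Q-f(\psi_0)$. In this subsection and the next, all expectations are conditional on the run before the sweep.

**Lemma 1.** *For any randomized policy started at $\psi_0$, the expected increase of $f$ equals $\lambda$ times the expected total income.*

*Proof.* Condition on the coins and on the history $\psi$ before a visit. The next location $x$ is then determined, and $\Phi$ has law $p(\cdot\mid\psi)$. So the expected increase is $\Delta(x\mid\psi)$. Sum over the visits. ∎

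**Lemma 2.** *If $G$ is a group of $\mathrm{OPEN}(v)$ and $r_0\in v$, then $G\cup\{r_0\}$ has a closed tour of length at most $4h\rho_v$.*

*Proof.* Consider $U$ and the weights just before $G$ is removed in line 4. Let $z$ be the last location of $G$. If a cell $u\preceq v$ meets $G$ and does not contain $z$, then $U\cap u\subseteq G\setminus\{z\}$. Also $w(U\cap u)\ge\rho_u$ by line 2. Since $w(G\setminus\{z\})<\rho_v$, the group meets at most $1+\rho_v/\rho_j$ cells of level $j$.

Traverse $G$ in order. At most $\rho_v/\rho_{j-1}$ consecutive pairs have their lowest common cell at level $j$, and each such step costs at most $\rho_j$. The total is at most $2h\rho_v$. Joining both ends to $r_0$ adds at most $2\rho_v$. ∎

To bound travel, we lengthen the route. A climb from $x$ first passes through $x$ without sensing, and every call of OPEN starts and ends at one location of its cell. The agent also returns to $r$ after each top cell. By the triangle inequality, the actual route is no longer than this one.

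The *own cost* and *own income* of a call of OPEN exclude its nested calls. Put $K=9hD\kappa$.

**Lemma 3.** *The own cost of $\mathrm{OPEN}(v)$ is at most $2K\cdot(\text{own income})+7hK\rho_v$.*

*Proof.* Let $G_1,\dots,G_m$ be its groups, which occur from left to right. Let $w_i$ be the income of the visit in line 5 for $G_i$. For $i<m$, let $j_i$ be the level of the lowest cell containing $G_i\cup G_{i+1}$. The own cost is at most
$$3\rho_v+2\sum_{i<m}\rho_{j_i}.$$
Call $i$ *light* if $w_i<\rho_{j_i}/K$. The other indices contribute at most $2K\sum_iw_i$. Since $w_i\ge\rho_0$, a light index has $j_i\ge2$.

Fix $j\ge2$, let $i_1<\dots<i_M$ be the light indices with $j_i=j$, and suppose $M\geq1$. Each of their groups weighed at least $\rho_v$, and each of its locations weighed less than $\rho_j/K$. So each has at least $k=\lceil K\rho_v/\rho_j\rceil\ge2$ locations.

Keep the groups with indices $i_1,i_4,i_7,\dots$. Strictly between any two of them lies a union $G_i\cup G_{i+1}$ that fits in no cell of level $j-1$. Cells are intervals, so no cell of level $j-1$ meets two kept groups. The kept groups are therefore at least $\rho_j/(2D)$ apart.

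Suppose that at least $k$ groups were kept. By Lemma 2, taking $k$ locations from each of $k$ groups gives a decoy system with
$$\frac{k\ell}{L}\ge\frac{K\rho_v}{\rho_j}\cdot\frac{\rho_j}{2D}\cdot\frac1{4h\rho_v}=\frac98\kappa,$$
contradicting (2). Hence $\lceil M/3\rceil\le k-1$, and so $M\rho_j\le3K\rho_v$. Summing over $j$, the light indices contribute at most $6hK\rho_v$. Finally, $3\le hK$. ∎

**Lemma 4.** *The expected cost of a sweep is $O(\kappa\log^9n)\,B$.*

*Proof.* Let $W$ be the income collected in one piece. A cell $u$ of level $1,\dots,h-1$ is opened only after a climb has collected income at least $\rho_u$ inside $u$. Cells of one level are disjoint, and each is opened at most once. The sum of $\rho_u$ over opened cells is thus at most $n\rho_0+hW+\rho_h\le5DB+hW$.

By Lemma 3, the piece costs $O(hK(DB+hW))$, including the trip from and to $r$. By Lemma 1, the expected income over all pieces is at most $R/\lambda=8\Gamma B$. The expected cost is therefore $O(h^2K\Gamma B)=O(\kappa\log^9n)B$. ∎

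## 0.3 The progress of a sweep

For a subset $T$ of a piece, let $\|T\|$ be the sum of $\rho_u$ over all cells $u$ that meet $T$.

**Lemma 5.** *If $T$ lies on a walk of length at most $B$, then $\|T\|\le(h+9)DB$.*

*Proof.* Level $0$ contributes at most $B$. At level $j\ge1$, the walk meets at most $1+DB/\rho_j$ cells. The total is at most $B+2\rho_h+hDB$. ∎

A *state* consists of the history and the marks. In an execution of $\mathrm{OPEN}(v)$, call a location $x$ of one of its groups a *candidate* if its weight $w_x$ at line 6 is positive.

Fix the scenario $\phi$. Let $\sigma_x$ be the probability, over the coins, that $\mathrm{CLIMB}(x,v)$ succeeds from the state at that moment. For a child $u$ of $v$, define
$$Z_u=\sum_{\text{candidates }x\in u}\frac{w_x\sigma_x}{\rho_v}.$$

**Lemma 6.** *Given $\phi$ and everything before the execution,*
$$\mathrm E\big[\mathbf 1(u\text{ is unmarked at its end})\,e^{Z_u}\big]\le1.$$

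*Proof.* The execution marks $u$ only through a successful climb from a location of $u$. Suppose that $u$ is unmarked at line 6 and that the current group contributes $z$ to $Z_u$. Then $u$ becomes marked in this pass with probability exactly $z$. Since $(1-z)e^z\le1$, the running value of the quantity in the lemma is a supermartingale. ∎

Let $C^*$ be the random distance traveled by $\pi^*$.

**Lemma 7.** *The expected increase of $f$ during the sweep is at least $R\,(\mathbb P[C^*\le B\mid\psi_0]-\tfrac18)$.*

*Proof.* We define a *continuation* policy that runs after the sweep. It simulates the first $B$ units of travel of $\pi^*$, starting from $r$ and the empty history. It visits every location that this simulation requests, and makes some additional visits. Its travel cost plays no role.

The sweep and the continuation together cover $f$ whenever $C^*\le B$. Their combined expected increase of $f$ is thus at least $R\,\mathbb P[C^*\le B\mid\psi_0]$. Since $\lambda\Gamma B=R/8$, Lemma 1 reduces the claim to
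$$\mathrm E[\text{income of the continuation}]\le\Gamma B.\tag{3}$$

*Records.* The continuation stores *records* for some cells. A record of $v$ is a completed execution of $\mathrm{OPEN}(v)$ together with all its states. Initially, each cell opened by the sweep has its actual execution as its record. Records are never replaced. We maintain two invariants, both true initially.

1. Every history in a record is contained in the actual history.
2. If $u\prec v$ is marked at the end of the record of $v$, then $u$ has a record.

*Serving a request.* Suppose the simulation requests $x$ for the first time. Let $v$ be the lowest cell containing $x$ that has a record; the top cell always has one. By invariant 2, no cell $u\prec v$ containing $x$ is marked in this record. So $x$ was not deleted in line 1, and it was either discarded or placed in a group.

If $x$ was not a candidate in the record, the continuation simply visits it.

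If $x$ was a candidate, the continuation draws $\xi$ uniformly from $(0,1]$ and sets
$$b=\max\big(\{0\}\cup\{\rho_j:1\le j\le h,\ \xi\rho_j\le w_x\}\big).$$
Then $\mathrm E\,b\le\sum_{j=1}^h\rho_j(w_x/\rho_j)=hw_x$.

It next *replays* $\mathrm{CLIMB}(x,v)$ with fresh coins, from the recorded state at which $x$ was a candidate. The replay computes weights from its own history. The continuation supplies the true observations, by visiting locations or recalling earlier visits. The replay is abandoned if its next visit would raise its income above $b$. If it finishes, each cell that it opened and that has no record receives that execution as its record. In either case, the continuation then visits $x$.

Invariant 1 is clearly preserved. For invariant 2, consider a mark below a newly recorded cell. If the replay set the mark, the marked cell now has a record. Otherwise the mark was inherited from the record of $v$, and the invariant for $v$ applies.

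This is a legitimate policy, since it uses only observations already made and its own coins. From now on we fix $\phi$ and average over all coins, including those of the sweep. Fix a piece, and let $T$ be the set of requested locations in it. This set depends only on $\phi$. We may assume $T\ne\emptyset$, so that $\rho_h\le\|T\|$.

By (1) and invariant 1, the actual income of any visit is at most its weight in the relevant record or replay.

*Non-candidates.* A group member that is not a candidate has weight zero. In one record, each cell $u$ causes at most one discard, of total weight less than $\rho_u$. Only the records of cells $v\succeq u$, of which there are at most $h+1$, can contain such a discard. So non-candidates contribute at most
$$(h+1)\|T\|.\tag{4}$$

*Candidates.* Serving a candidate $x$ yields income at most $b+w_x$, which has conditional expectation at most $(h+1)w_x$. We split $w_x=w_x(1-\sigma_x)+w_x\sigma_x$ and bound the two sums over served candidates separately. For the analysis only, extend each abandoned replay to its end under $\phi$.

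Suppose that the climb from $x$ can stall at $u$. Then $w_x<2\rho_u$, because either $w_x<\rho_0$ or the first visit of the climb has income $w_x$. Hence $b\ge2\rho_u$ with probability $w_x/(2\rho_u)$, independently of the coins of the climb. If the climb stalls at $u$ and $b\ge2\rho_u$, the replay finishes.

Charge $2\rho_u$ to $u$ whenever a replay finishes by stalling at $u$. The conditional expected charge for $x$ is at least
$$\sum_u\mathbb P[\text{stall at }u]\cdot\frac{w_x}{2\rho_u}\cdot2\rho_u=w_x(1-\sigma_x).$$
A charged cell meets $T$. It had no record before the replay and has one afterwards, so it is charged only once. Therefore
$$\mathrm E\sum_xw_x(1-\sigma_x)\le2\|T\|.\tag{5}$$

For the second sum, group the served candidates by the child $u$ of $v$ that contains them. Such a child meets $T$ and is unmarked at the end of the record of $v$. Its candidates contribute at most
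$$\rho_vZ_u\le2\rho_u\ln N+\frac{\rho_h}{N}e^{Z_u},$$
where $Z_u$ refers to that record and we used $Z\le\ln N+e^Z/N$.

Every record comes from the sweep or from one of at most $n$ replays. In each of these runs, each cell is opened at most once, and the piece has at most $nh$ cells with a parent. Apply Lemma 6 to every execution in these runs, *whether or not it becomes a record*. The expected sum of $\mathbf 1(u\text{ unmarked})e^{Z_u}$, over all executions and children, is at most $(n+1)nh=N$. Thus
$$\mathrm E\sum_xw_x\sigma_x\le2\|T\|\ln N+\rho_h\le(2\ln N+1)\|T\|.\tag{6}$$

By (4), (5) and (6), the expected income in the piece is at most $(h+1)(2\ln N+4)\|T\|$. Applying Lemma 5 and summing over the $s$ pieces gives (3). ∎

## 0.4 Proof of Theorem 1

Let $B_i=2^iB_0$ be the budget in phase $i$ of the outer loop. Count the final visit to all locations as a last phase, which costs at most its budget. Let $a_i$ be the probability that $f$ is uncovered when phase $i$ begins. Put $o_i=\mathbb P[C^*>B_i]$ and $m=8\lceil1+\ln Q\rceil$.

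Define the *relative gain* of a sweep as its increase of $f$ divided by its initial residual $R$. A skipped sweep has relative gain zero. Since $f$ is integer-valued, the relative gains in any run sum to at most $\sum_{j=1}^Q1/j\le m/8$.

Consider a phase $i$ other than the last. Each of its $m$ sweeps is executed with probability at least $a_{i+1}$. By Lemma 7, each therefore has expected relative gain at least $\frac78a_{i+1}-o_i$. It follows that $m(\frac78a_{i+1}-o_i)\le\frac m8a_i$, that is,
$$a_{i+1}\le\tfrac17a_i+\tfrac87o_i.$$

We have $\sum_iB_io_i\le2C(\pi^*)$. Also $B_0a_0\le C(\pi^*)$, since $\pi^*$ must leave $r$ whenever the observation at $r$ does not cover $f$. So $S=\sum_iB_ia_i$ satisfies
$$S\le C(\pi^*)+\tfrac27S+\tfrac{32}7C(\pi^*),$$
and $S\le8C(\pi^*)$. By Lemma 4, the expected total cost is $O(m\kappa\log^9n)\,S$. ∎

## 0.5 Lower bounds

Both lower bounds use the same objective. Take a $(k,\ell,L)$ decoy system and start at $r_0$. A scenario specifies *shares* $y_1,\dots,y_k$ and a *good index* $g\in[k]$. Every location of $C_i$ reports $y_i$ and the flag $\mathbf 1(i=g)$. All other locations report a fixed symbol. Set $Q=k$. For a visited set $V$, let
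$$f=\min\big\{k,\ |V\cap C_g|+|\{i\ne g:V\cap C_i\ne\emptyset\}|\big\}.$$

**Lemma 8.** *Under every prior, $f$ is a monotone function of the history that is both pointwise and adaptive submodular. If $t$ fixed shares determine $g$, then $C(\pi^*)\le(t+1)L$. A covering run in which $C_g$ is not among the first $m$ clusters entered costs at least $m\ell$.*

*Proof.* The flags determine the value of $f$. In each scenario, $f$ is a truncated coverage function, so it is monotone and submodular.

We have $\Delta(x\mid\psi)=1$ if $f(\psi)<k$ and $x$ is an unvisited location of a cluster in which no flag $0$ has been seen. Otherwise $\Delta(x\mid\psi)=0$. This proves (1).

To bound $C(\pi^*)$, read the $t$ shares by round trips of length at most $L$, and then tour $C_g$. Finally, the other clusters provide value at most $k-1$, so every covering run enters $C_g$. Under the last hypothesis, it enters at least $m+1$ clusters. ∎

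*Proof of Theorem 2.* We may assume $\kappa\ge4$. Take a system attaining $\kappa$. By dropping clusters and points, make $k\ge4$ a power of two, with $k\ell\ge\kappa L/2$. Choose $t=O(\log(nA))$ such that
$$q:=2^t\ge20M^2,\qquad\text{where }M:=2tkA+1.$$

*The instance.* The share vector $y$ is uniform in a Reed–Solomon code of length $k$ and dimension $k/2$ over $\mathbb F_q$. Any $k/2$ coordinates are jointly uniform and determine the codeword. A nonzero codeword has fewer than $k/2$ zeros.

Draw $i_1,\dots,i_t\in[k]$, coefficients $c_1,\dots,c_t\in\mathbb F_q$, and a permutation $P$ of $\mathbb F_q$, all independently and uniformly. Fix a map $\beta:\mathbb F_q\to[k]$ whose fibers have equal size. These choices define a random instance through
$$\Lambda(y)=\sum_{a=1}^tc_ay_{i_a},\qquad g(y)=\beta(P(\Lambda(y))).$$
Every such instance has $C(\pi^*)\le(t+1)L$. For a fixed nonzero codeword $z$,
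$$\mathbb P[\Lambda(z)=0]\le2^{-t}+1/q=2/q.\tag{7}$$

*Simulating queries.* The formulas for $f$ and $\Delta$ do not depend on the instance. A query that is not self-contradictory prescribes the shares in a set $S\subseteq[k]$ and a nonempty set $J$ of allowed good indices.

If $|S|\ge k/2$, at most one codeword fits, and one evaluation of $g(\cdot)$ answers the query.

If $|S|<k/2$, fix a nonzero codeword $z_S$ that vanishes on $S$. Provided that $\Lambda(z_S)\ne0$, the value of $\Lambda$ is uniform over the fitting codewords, so $p(\psi)=q^{-|S|}|J|/k$. The simulation returns this value. To sample the posterior, it draws fitting codewords until one has its good index in $J$, giving up after $2tk$ trials.

Including the true codeword $y$, the simulation evaluates $g(\cdot)$ at most $M$ times. Stop the run when it has entered $k/4$ clusters. Call the run *exceptional* if one of the following occurs:

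* (a) $\Lambda$ vanishes on some $z_S$ that is used, or on the difference of two distinct evaluated codewords;
* (b) a query evaluates $y$ itself;
* (c) the sampler gives up.

The simulation is exact until the run becomes exceptional. Replacing $P$ in the simulation by a uniformly random function changes its law by at most $M^2/q$ in total variation.

After this replacement, and until the run becomes exceptional, the simulation coincides with the following *ideal experiment*. Each distinct codeword evaluated by a query receives an independent uniform label in $[k]$. The true good index is a separate uniform label. The map $\Lambda$ is drawn but affects no answer.

*The ideal experiment.* The run is independent of $\Lambda$, and (a) involves at most $M^2$ nonzero codewords. By (7), it has probability at most $2M^2/q$.

Given everything seen, $y$ is uniform among at least $q$ codewords, since at most $k/4$ shares are known. So (b) has probability at most $M/q$.

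Each sampling trial draws a new codeword with probability at least $1-M/q\ge1/2$, and then accepts it with probability at least $1/k$. So (c) has probability at most $Ae^{-t}\le M/q$.

Until the agent enters $C_g$, it behaves as if all flags were $0$, and this behavior is independent of $g$. So $C_g$ is among the first $k/4$ clusters entered with probability at most $1/4$.

In the real experiment, this probability is therefore at most $1/4+5M^2/q\le1/2$. By Lemma 8, the expected cost averaged over instances is at least $k\ell/8$. On some instance, the ratio is at least
$$\frac{k\ell}{8(t+1)L}\ge\frac{\kappa}{16(t+1)}.\qquad∎$$

*Proof of Theorem 3.* We use Song's theorem on binary decoding (see [4, Theorem 1.1]), in its syndrome form. Fix $0<\eta<1$. Given binary vectors $a_1,\dots,a_M,b$ and an integer $t\ge1$, it is NP-hard to distinguish the following cases:

* YES: $b$ is a sum over $\mathbb F_2$ of at most $t$ of the $a_i$;
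* NO: $b$ is not a sum of at most $M^{1-\eta}t$ of them.

Take $\eta=\epsilon/2$ and $\gamma=M^{1-\eta}$. We may assume that $M$ is large and that $b$ is a nonzero vector in the span of the $a_i$. In the NO case, this forces $\gamma t<M$. Pad the list with zero vectors to length $k$, a power of two with $M\le k<2M$. Use the given decoy system of size $k$, and write $\ell=\ell_k$.

Let $H$ be a uniformly random binary matrix with $\log_2k$ rows. Identify $\mathbb F_2^{\log_2k}$ with $[k]$, and set
$$y_i=Ha_i,\qquad g=Hb.$$
There are at most $2k+1$ observations. An inference query is answered by Gaussian elimination for each of the $k$ values of $g$. Put $m=\lfloor\gamma t/2\rfloor\ge\gamma t/4$.

In the YES case, at most $t$ shares determine $g$. By Lemma 8, an algorithm with the stated ratio has expected cost at most $2k^{1-\epsilon}t\ell$. By Markov's inequality, its cost reaches $m\ell$ with probability at most $8k^{1-\epsilon}/\gamma\le16k^{-\epsilon/2}\le1/4$.

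In the NO case, $b$ lies outside the span of any $m$ of the $a_i$. So $g$ is uniform and independent of any fixed set of at most $m$ shares. Consider a modified run in which every flag is reported as $0$. Given the coins, the event that it enters a particular sequence of at most $m$ clusters depends only on the shares of those clusters. Its first $m$ clusters are therefore independent of $g$. The real run agrees with the modified run until it enters $C_g$. Hence $C_g$ is among the first $m$ clusters entered with probability at most $m/k\le1/2$. By Lemma 8, the cost reaches $m\ell$ with probability at least $1/2$.

Running the algorithm on a constant number of sampled scenarios thus distinguishes the two cases with bounded error, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
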